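\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\br}{\mathrm{br}}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{How Much Noise Makes a Multiclass Forecast Safe to Act On? \\ Tight Rates via Random Counts}
\author{Claude}
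\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast can be arbitrarily close to a calibrated one and still badly mislead a decision maker who best responds to it. For binary outcomes the remedy is known: noise, chosen without reference to the decision task, turns distance $\ep$ from calibration into regret $\Theta(\sqrt{\ep})$. We settle the corresponding problem for $k$ outcomes. For tasks with $A$ actions and $L=\log_2 A$, the smallest calibration decision loss that such post-processing can guarantee is
\[
\Theta\big(\min\{1,\ (\ep L)^{1/3},\ (kL)^{1/4}\ep^{1/2},\ (k\ep)^{1/2}\}\big).
\]
In particular, there is a guarantee that does not depend on the number of classes, and its optimal exponent is $1/3$. If the benchmark is instead the nearby calibrated forecast, the optimal rate for every fixed $A$ is $\Theta(\min\{\ep^{2/5},k^{1/4}\ep^{1/2}\})$. Thus two criteria that have the same rate for binary outcomes separate in high dimension. Finally, we show that for large $k$, certifying that a post-processed forecast has calibration decision loss at most $\alpha$ takes $k^{\Theta(L/\alpha^2)}$ samples. This is polynomial in $k$, although testing the distance to calibration itself takes exponentially many.
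\end{abstract}

\section{Introduction}
Probabilistic classifiers are often built by one party and used by many others. A diagnostic model may report a distribution over thousands of conditions, while each of its users chooses among a handful of treatments, with payoffs that the model's designer never sees. Calibration justifies this division of labor. If a forecast is calibrated, then every user does best by treating it as the truth \citep{FV98}.

Exact calibration is out of reach, and a standard relaxation asks that the forecast lie within distance $\ep$ of a calibrated one \citep{BGHN23}. This alone promises nothing to a decision maker, because best responses are discontinuous. \citet{HWY25} asked whether such a forecast can be repaired by post-processing, without knowledge of the task or access to labels. For binary outcomes they showed that adding noise guarantees regret $O(\sqrt{\ep})$ on all bounded tasks at once, and that this rate is optimal.

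To our knowledge, the multiclass problem has remained open. The binary proof needs noise that is large enough to hide an error of size $\ep$, yet small in $\ell_1$. With $k$ classes, the error may sit in any of $k$ coordinates, and the same argument gives $\sqrt{k\ep}$, which is vacuous once $k\ge 1/\ep$. The hypothesis also becomes impossible to check, since testing the multiclass distance to calibration takes exponentially many samples in $k$ \citep{GHR24}. This leaves three questions:
\begin{itemize}
\item Can post-processing protect decision makers however many classes there are, and at what rate?
\item Does the rate depend on the benchmark that the decision maker is held to?
\item Can the resulting guarantee be verified from polynomially many samples?
\end{itemize}

\subsection{Summary of Main Contributions}
Throughout, $A$ is the number of actions and $L=\log_2A$.
\begin{enumerate}
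\item In Section \ref{sec:counts}, we replace a forecast by a normalized vector of random counts. The result may be far from the original in $\ell_1$, but it is nearly as useful for every task with few actions.
\item In Section \ref{sec:opt}, we prove that this is optimal among all post-processors. Theorem \ref{thm:cdl} determines the minimax calibration decision loss up to absolute constants, simultaneously in $k$, $A$ and $\ep$. For large $k$ the rate is $\min\{1,(\ep L)^{1/3}\}$.
\item In Section \ref{sec:dl}, we study the second criterion of \citet{HWY25}, the loss relative to the nearby calibrated forecast. Poisson counts improve the dimension-free exponent from $1/3$ to $2/5$, and this is optimal. For large $k$ we also obtain the dependence on $A$, namely $\min\{A^{1/5}\ep^{2/5},\ep^{1/3}\}$, up to powers of $L$.
\item In Section \ref{sec:cert}, we show that for large $k$ the sample complexity of certifying calibration decision loss at most $\alpha$ after post-processing is $k^{\Theta(L/\alpha^2)}$.
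\end{enumerate}
Our decision makers play exact best responses. Our post-processors act on one forecast at a time and may depend only on $k$, $A$ and the accuracy parameter. The lower bounds apply to every procedure of this kind, but not to procedures that are fitted to labeled data.

\subsection{Related Work}
\textbf{Noise and binary calibration.} The closest work is \citet{HWY25}, whose batch model and two criteria we adopt. \citet{GSTT26} extend their guarantee to larger benchmark classes, again for binary outcomes. Our first upper bound uses the principle that noise makes the joint law of forecast and label stable in total variation. This principle appears in those works and in \citet{CLMR24}. The statistic in Section \ref{sec:cert} smooths residuals in the manner of \citet{BN24}.

\textbf{Testable and actionable calibration.} Calibration decision loss is due to \citet{HW24}, building on \citet{KLST23}. Without post-processing it is intractable to estimate, even for two classes \citep{GSTT25}. Testable substitutes in the binary case are studied by \citet{RSBRW25}, \citet{GSTT25} and \citet{BHNU26}. For many classes, \citet{ZKSME21} introduced decision calibration. \citet{GHR24} showed that auditing it is as hard as agnostically learning halfspaces, and gave a $k^{O(1/\alpha)}$-time auditor for a Lipschitz relaxation. \citet{RS24} and \citet{TWWZ25} obtain high-dimensional guarantees for decision makers who smooth their own responses. In our setting the smoothing must be done once, in the forecast, for all tasks.

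\textbf{Techniques.} Approximating a distribution by $O(\log A/\alpha^2)$ samples is classical in game theory \citep{Alt94,LY94} and in signaling \citep{CCDEHT15}. Section \ref{sec:dl} treats a perturbed best response as the gradient of a smoothed maximum, as in \citet{ALST14}. Our lower bounds use the hypercube method of \citet{Ass83}, a block argument for Rademacher sums from \citet{MS90}, and the birthday argument of \citet{GHR24}.

\section{Background}
\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, $\N=\{0,1,\dots\}$, $\Delta_k$ for the probability simplex, and $e_y$ for the $y$th standard basis vector. Total variation distance is $\TV$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We always assume $k,A\ge2$ and $0<\ep\le1$, so that $L\ge1$.

A \emph{forecast} is a random pair $(P,Y)\in\Delta_k\times[k]$. It is \emph{calibrated} if $\E[e_Y\mid P]=P$. We call a jointly distributed triple $(P,Q,Y)$ \emph{$\ep$-admissible} if $(Q,Y)$ is calibrated and $\E\|P-Q\|_1\le\ep$. The infimum of such $\ep$ is the (lower) distance to calibration of $(P,Y)$. Note that the error $P-Q$ may depend on the label.

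A \emph{task} is a list of utility vectors $u_1,\dots,u_A\in[0,1]^k$. Repetitions are allowed, so tasks with fewer actions are included. For $z\in\R^k_{\ge0}$, let $V(z)=\max_a\ip{u_a}{z}$. For $z\neq0$, the \emph{best response} $\br(z)$ is the least maximizing index, and we set $\br(0)=\br(e_1)$. The \emph{calibration decision loss} of a forecast $(R,Y)$ on tasks with $A$ actions is
\[
\CDL_A(R,Y)=\sup_{u_1,\dots,u_A}\ \sup_{\phi:\Delta_k\to[A]}\E\big[u_{\phi(R)}(Y)-u_{\br(R)}(Y)\big],
\]
where $\phi$ ranges over measurable policies. It bounds the swap regret of every such decision maker.

A \emph{post-processor} is a Markov kernel $K$ from $\Delta_k$ to $\Delta_k$. It publishes $R\sim K(P)$, using fresh randomness. The two quantities we study are
\begin{align*}
\cC(k,A,\ep)&=\inf_K\ \sup_{(P,Q,Y)}\ \CDL_A(R,Y),\\
\cD(k,A,\ep)&=\inf_K\ \sup_{(P,Q,Y)}\ \sup_{u_1,\dots,u_A}\E\big[u_{\br(Q)}(Y)-u_{\br(R)}(Y)\big],
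\end{align*}
where the triples are $\ep$-admissible. We call the expectation in the second line the \emph{decision loss}. The first criterion asks whether the published forecast can be taken at face value. The second asks whether it is as useful as the calibrated forecast that it approximates.

To see why noise is needed, let $Y$ be uniform on two labels and let $P$ give the true label probability $(1-\ep)/2$. This forecast is within $\ep$ of the constant $Q=(1/2,1/2)$. Someone who best responds to $P$ in order to guess $Y$ is always wrong, while the opposite policy is always right.

\section{Post-Processing via Random Counts}\label{sec:counts}
A task with $A$ actions depends on a forecast only through $A$ linear functionals. Unbiased, independent noise in the coordinates largely cancels in each of them, even if its $\ell_1$ norm is large. We use two kinds of such noise.

\begin{definition}[Random Counts]\label{def:counts}
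Fix $m\ge1$. Given $p\in\Delta_k$, draw $Z\in\N^k$ with independent coordinates by one of the following rules.
\begin{itemize}
\item \emph{Rounding:} $Z_i=\lfloor mp_i+\xi_i\rfloor$, with $\xi_i$ uniform on $[0,1)$.
\item \emph{Poisson:} $Z_i\sim\mathrm{Poisson}(mp_i)$.
\end{itemize}
Publish $R=Z/\|Z\|_1$, or $R=e_1$ if $Z=0$.
\end{definition}

Under either rule, $\E Z=mp$ and $\br(R)=\br(Z)$. The normalization therefore plays no part in the analysis of decisions.

\begin{lemma}\label{lem:counts}
Both rules have the following properties.
\begin{enumerate}
\item[(i)] The counts $Z,Z'$ for $p,q\in\Delta_k$ can be coupled so that $\Prob(Z\ne Z')\le m\|p-q\|_1$.
\item[(ii)] For $v\in[0,1]^k$ and $t\in[0,1]$, we have $\ln\E e^{t\ip{v}{Z-mp}}\le mt^2$.
\item[(iii)] For every task, $\E[V(p)-\ip{u_{\br(Z)}}{p}]\le\beta_m$. Here $\beta_m=2\sqrt{L/m}$ for Poisson counts, and $\beta_m=\min\{2\sqrt{L/m},\ \sqrt{kL}/m,\ k/m\}$ for rounding.
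\end{enumerate}
\end{lemma}

\begin{proof}
For (i), generate $Z_i$ and $Z_i'$ by applying their quantile functions to a shared uniform variable. Both families are stochastically increasing in their means, so $\Prob(Z_i\ne Z_i')\le\E|Z_i-Z_i'|=m|p_i-q_i|$.

For (ii), we have $\ln\E e^{s(Z_i-mp_i)}\le mp_i(e^s-1-s)\le mp_is^2$ for $s\in[0,1]$. The first step is an equality for Poisson counts. It holds for rounding because $Z_i$ is a constant plus a Bernoulli variable of mean at most $mp_i$. Now take $s=tv_i$ and sum over $i$.

For (iii), let $S_a=\ip{u_a}{Z-mp}$. Since $\ip{u_{\br(Z)}-u_{\br(p)}}{Z}\ge0$,
\[
m\big(V(p)-\ip{u_{\br(Z)}}{p}\big)\le S_{\br(Z)}-S_{\br(p)}.
\]
As $\E S_{\br(p)}=0$, it suffices to bound $\E\max_aS_a$. By (ii) and Jensen's inequality, this is at most $L/t+mt$ for $t\in(0,1]$. Taking $t=\sqrt{L/m}$ gives the first bound when $L\le m$, and that bound is trivial otherwise. For rounding, Hoeffding's lemma gives $\ln\E e^{tS_a}\le kt^2/8$ for all $t$, so $\E\max_aS_a\le\sqrt{kL}$. Also $S_a\le\|Z-mp\|_1\le k$.
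\end{proof}

We measure the miscalibration that survives the noise by
\begin{equation}\label{eq:ce}
\CE_m(P,Y)=\E\big\|\E[e_Y-P\mid Z]\big\|_1=\sum_{z\in\N^k}\big\|\E[\Ind_{Z=z}(e_Y-P)]\big\|_1,
\end{equation}
where $Z$ is drawn from $P$.

\begin{proposition}\label{prop:upper}
Under either rule, every forecast satisfies $\CDL_A(R,Y)\le\CE_m(P,Y)+\beta_m$. If $(P,Q,Y)$ is $\ep$-admissible, then $\CE_m(P,Y)\le5m\ep$, and the decision loss on every task is at most $m\ep+\beta_m$.
\end{proposition}

\begin{proof}
Fix a task and a policy $\phi$. The vector $g=u_{\phi(R)}-u_{\br(R)}\in[-1,1]^k$ is a function of $Z$. Hence
\[
\E\ip{g}{e_Y}=\E\ip{g}{e_Y-P}+\E\ip{g}{P}\le\CE_m(P,Y)+\beta_m,
\]
by Lemma \ref{lem:counts}(iii).

Now let the triple be admissible, and draw $Z'$ from $Q$ using the coupling of Lemma \ref{lem:counts}(i). Then $\Prob(Z\ne Z')\le m\ep$. Since $Z'$ is a function of $Q$ and independent randomness, $\E[e_Y\mid Q,Z']=Q$. For any $g:\N^k\to[-1,1]^k$ we therefore have
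\[
\E\ip{g(Z)}{e_Y-P}=\E\ip{g(Z)}{Q-P}+\E\ip{g(Z)-g(Z')}{e_Y-Q}\le\ep+4m\ep.
\]
The supremum of the left side over $g$ is $\CE_m(P,Y)$. Finally, replacing $Z$ by $Z'$ changes the expected utility by at most $m\ep$, and
\[
\E[u_{\br(Q)}(Y)-u_{\br(Z')}(Y)]=\E[V(Q)-\ip{u_{\br(Z')}}{Q}]\le\beta_m.\qedhere
\]
\end{proof}

\section{The Optimal Calibration Decision Loss}\label{sec:opt}
We next show that no post-processor improves on rounding. Any good post-processor faces two demands. It must report most coordinates accurately, since otherwise it harms users of calibrated forecasts. It must also conceal a small change in any one coordinate, since that change may encode the label.

\subsection{Accuracy of the Coordinates}
Call $K$ \emph{$(A,r)$-faithful} if $\E_{R\sim K(q)}[V(q)-\ip{u_{\br(R)}}{q}]\le r$ for every $q\in\Delta_k$ and every task with $A$ actions. A post-processor that guarantees $r$ under either of our criteria is $(A,r)$-faithful, as one sees by taking $P=Q=q$ and $Y\sim q$.

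\begin{lemma}\label{lem:faithful}
Let $K$ be $(A,r)$-faithful and $R\sim K(q)$. For all real $t,\eta,n>0$,
\begin{align}
\Prob\big(\|R-q\|_2\ge t\big)&\le\frac{256\,r}{t},\label{eq:l2}\\
\Prob\big(|R_i-q_i|\ge\eta\text{ for at least }n\text{ indices }i\big)&\le\frac{1500\,r}{\eta\sqrt{n\min\{n,L\}}}.\label{eq:many}
\end{align}
\end{lemma}

\begin{proof}
We first claim that for fixed $\ell_1,\dots,\ell_{A-1}\in[-1,1]^k$ and $t>0$,
\begin{equation}\label{eq:tail}
\Prob\big(\max_j\ip{\ell_j}{R-q}>t\big)\le8r/t.
\end{equation}
The event is empty if $t\ge2$. Otherwise consider the task
\[
u_1(y)=\tfrac12,\qquad u_{j+1}(y)=\tfrac12+\tfrac18\big(\ell_j(y)-\ip{\ell_j}{q}-t\big).
\]
On the event in \eqref{eq:tail}, the best response to $R$ is not action $1$, and so it loses $t/8$ under $q$. This proves the claim.

Now let $\ell$ be uniform on $\{\pm1\}^k$ and let $v\ne0$. Since $\E\ip{\ell}{v}^4\le3\|v\|_2^4$, the Paley--Zygmund inequality and symmetry give
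\begin{equation}\label{eq:pz}
\Prob\big(\ip{\ell}{v}>\|v\|_2/2\big)\ge3/32>1/16.
\end{equation}
Apply \eqref{eq:tail} at level $t/2$ with every $\ell_j=\ell$, and average over $\ell$. This gives \eqref{eq:l2}.

For \eqref{eq:many}, we may round $n$ up to an integer. Let $s=\min\{n,\lceil L/4\rceil\}$, and suppose that $v=R-q$ has at least $n$ entries of magnitude at least $\eta$. Partition $[k]$ into $s$ blocks, each containing at least $n/(2s)$ of these entries. Applying \eqref{eq:pz} independently in each block,
\[
\Prob_\ell\big(\ip{\ell}{v}>\eta\sqrt{ns/8}\big)\ge16^{-s}\ge\frac1{16A}.
\]
Among $A-1$ independent sign vectors, at least one succeeds with probability at least $1-e^{-1/32}\ge1/33$. Averaging \eqref{eq:tail} over these vectors bounds the probability in \eqref{eq:many} by $33\cdot8r/(\eta\sqrt{ns/8})$. It remains to use $s\ge\min\{n,L\}/4$.
\end{proof}

We apply the lemma to a hypercube of forecasts. For an integer $1\le n\le k/2$, a number $0<\eta\le1/(4n)$ and $\theta\in\{-1,0,1\}^n$, define $p_\theta\in\Delta_k$ by
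\begin{equation}\label{eq:cube}
p_\theta(2i-1)=\frac1{2n}+\eta\theta_i,\qquad p_\theta(2i)=\frac1{2n}-\eta\theta_i\qquad(i\in[n]),
\end{equation}
with all other coordinates zero. Let $\hat\theta_i(R)=1$ if $R_{2i-1}\ge R_{2i}$, and $\hat\theta_i(R)=-1$ otherwise. Write $\mathrm{err}_i=\Prob(\hat\theta_i(R)\ne\theta_i)$, where $\theta$ is uniform on $\{\pm1\}^n$ and $R\sim K(p_\theta)$.

\begin{corollary}\label{cor:cube}
If $K$ is $(A,r)$-faithful and $\mathrm{err}_i\ge1/4$ for all $i$, then $r\gtrsim\eta\sqrt{n\min\{n,L\}}$.
\end{corollary}

\begin{proof}
The expected fraction of wrong signs is at least $1/4$. Hence, with probability at least $3/16$, there are at least $n/16$ wrong signs. Each wrong sign forces an error of at least $\eta$ in one coordinate of its pair. Now apply \eqref{eq:many} conditionally on $\theta$, with $n/16$ in place of $n$.
\end{proof}

\subsection{Stability in Total Variation}
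The upper bound used stability in total variation as a sufficient condition. For calibration decision loss it is also necessary.

\begin{lemma}\label{lem:stable}
Suppose that $K$ guarantees $\CDL_2(R,Y)\le r$ on all $\ep$-admissible triples. Let $p,q\in\Delta_k$, and suppose that $q(S)\in[1/4,3/4]$ for some $S\subset[k]$. Then
\[
\TV(K(p),K(q))\le6r\max\{1,\|p-q\|_1/\ep\}.
\]
\end{lemma}

\begin{proof}
Assume $p\neq q$, and put $s=q(S)$ and $\tau=\min\{1,\ep/\|p-q\|_1\}$. Let $Q=q$ and $Y\sim q$. We build two admissible triples. In the first, $P=p$ with probability $\tau$ when $Y\in S$, and $P=q$ in all other cases. The second is the same with $S^c$ in place of $S$.

Take the task $u_1=(1-s)\Ind_S$, $u_2=s\Ind_{S^c}$. For a policy $\phi$, let $\gamma(\phi)=K(p)\{\phi=1\}-K(q)\{\phi=1\}$. The expected utility of $\phi$ is $s(1-s)(1+\tau\gamma(\phi))$ in the first triple and $s(1-s)(1-\tau\gamma(\phi))$ in the second. Both $\gamma$ and $-\gamma$ have supremum $T=\TV(K(p),K(q))$. The two regrets are therefore
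\[
s(1-s)\tau\,(T-\gamma(\br))\qquad\text{and}\qquad s(1-s)\tau\,(T+\gamma(\br)).
\]
Averaging gives $s(1-s)\tau T\le r$, and $s(1-s)\ge3/16$.
\end{proof}

Combining the two demands gives our main result.

\begin{theorem}[Optimal Calibration Decision Loss]\label{thm:cdl}
For all $k,A\ge2$ and $0<\ep\le1$,
\[
\cC(k,A,\ep)\asymp\Gamma(k,A,\ep):=\min\big\{1,\ (\ep L)^{1/3},\ (kL)^{1/4}\ep^{1/2},\ (k\ep)^{1/2}\big\}.
\]
The upper bound is attained by rounding, which also gives $\cD(k,A,\ep)\lesssim\Gamma(k,A,\ep)$.
\end{theorem}

\begin{proof}
Both losses are at most $1$. By Proposition \ref{prop:upper}, they are also at most $5m\ep+\beta_m$. The choices $m=L^{1/3}\ep^{-2/3}$, $m=(kL)^{1/4}\ep^{-1/2}$ and $m=(k/\ep)^{1/2}$ give the other three terms.

For the lower bound, let $K$ guarantee $\CDL_A(R,Y)\le r$ with $r>0$. We claim that for every integer $1\le n\le k/2$,
\begin{equation}\label{eq:every-n}
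r\gtrsim\min\Big\{\ep^{1/2}\big(n\min\{n,L\}\big)^{1/4},\ \sqrt{\min\{1,L/n\}}\Big\}.
\end{equation}
This is immediate if $r>1/12$. Otherwise use the hypercube \eqref{eq:cube} with $\eta=\min\{\ep/(48r),1/(4n)\}$. Every vertex gives the odd labels mass in $[1/4,3/4]$, and adjacent vertices are at distance $4\eta$. By Lemma \ref{lem:stable}, the outputs of $K$ at adjacent vertices are within $1/2$ in total variation. Pairing each vertex with its neighbor in direction $i$ shows that $\mathrm{err}_i\ge(1-1/2)/2=1/4$. Corollary \ref{cor:cube} gives $r\gtrsim\eta\sqrt{n\min\{n,L\}}$, and the two possible values of $\eta$ yield the two terms of \eqref{eq:every-n}.

Now let $n^*=\max\{L,L^{1/3}\ep^{-2/3}\}$ and $n=\min\{\lfloor k/2\rfloor,\lceil n^*\rceil\}$. Since $n\le2n^*$, the second term of \eqref{eq:every-n} is at least
\[
\sqrt{L/(2n^*)}=2^{-1/2}\min\{1,(\ep L)^{1/3}\}.
\]
If $n=\lceil n^*\rceil$, the first term is at least $\ep^{1/2}(n^*L)^{1/4}\ge(\ep L)^{1/3}$. If $n=\lfloor k/2\rfloor$, it is at least a constant times $\ep^{1/2}(k\min\{k,L\})^{1/4}$. In both cases $r\gtrsim\Gamma(k,A,\ep)$.
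\end{proof}

The theorem also shows that the restriction on the number of actions cannot be dropped. Let $\ECE(R,Y)=\E\|\E[e_Y\mid R]-R\|_1$.

\begin{corollary}
The best guarantee that a post-processor can give on all $\ep$-admissible triples, for either $\ECE(R,Y)$ or $\sup_A\CDL_A(R,Y)$, is of order $\min\{1,\sqrt{k\ep}\}$.
\end{corollary}

\begin{proof}
Since $\ip{u_{\phi(R)}-u_{\br(R)}}{R}\le0$, we have $\CDL_A\le\ECE\le2$. The lower bound is Theorem \ref{thm:cdl} with $A=2^k$. For rounding, $\|R-P\|_1\le2\|Z/m-P\|_1\le2k/m$. Thus $\ECE(R,Y)\le\CE_m(P,Y)+2k/m$, and we take $m=(k/\ep)^{1/2}$.
\end{proof}

\section{Competing with Nearby Calibrated Forecasts}\label{sec:dl}
For decision loss, the post-processor need not conceal the error completely. It is enough that the error has little effect on the utility of the best response. We show that Poisson counts have this property in a stronger form than total variation can detect.

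\subsection{Stability of Poisson Counts}
Fix a task. Let $U(p)=\E\,u_{\br(Z)}\in[0,1]^k$, where $Z$ is the vector of Poisson counts for $p$. Thus $U_y(p)$ is the expected utility when the forecast is $p$ and the label is $y$. Lemma \ref{lem:counts}(i) gives
\begin{equation}\label{eq:sup}
\|U(p)-U(q)\|_\infty\le\min\{1,m\|p-q\|_1\}.
\end{equation}
For a typical label, the factor $m$ improves to $\sqrt{mL}$. Write $\|g\|_\nu^2=\sum_i\nu_ig_i^2$ for $\nu\in\R^k_{\ge0}$.

\begin{lemma}\label{lem:poisson}
For all $p,q\in\Delta_k$, we have $\|U(p)-U(q)\|_q\le3\sqrt{mL}\,\|p-q\|_1$.
\end{lemma}

\begin{proof}
Let $\delta=\|p-q\|_1$, $\nu_i=\min\{p_i,q_i\}$ and $\lambda_i=m\nu_i$. Let $X$ have independent $\mathrm{Poisson}(\lambda_i)$ coordinates. For bounded $F$, we will use the identity
\begin{equation}\label{eq:mecke}
\E[X_iF(X)]=\lambda_i\,\E F(X+e_i).
\end{equation}
For $w\in\N^k$, define vectors $U^w$ and $W^w$ by
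\[
U^w_i=\E\,u_{\br(X+w)}(i),\qquad W^w_i=\E\big[V(X+w+e_i)-V(X+w)\big].
\]
We show that $W^w$ is stable in $w$, and then that it is close to $U^w$. Indices with $\lambda_i=0$ do not contribute to $\|\cdot\|_\nu$, and we ignore them in these two steps.

\emph{Step 1.} The function $F(x)=V(x+w)-V(x)$ takes values in $[0,\|w\|_1]$. By \eqref{eq:mecke},
\[
\E[(X_i-\lambda_i)F(X)]=\lambda_i(W_i^w-W_i^0).
\]
The variables $(X_i-\lambda_i)/\sqrt{\lambda_i}$ are centered and orthonormal. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
m\|W^w-W^0\|_\nu^2\le\mathrm{Var}\,F(X)\le\|w\|_1^2/4.
\end{equation}

\emph{Step 2.} Let $\pi$ be the law of $\br(X+w)$, and let $\pi^i$ be the law of $\br(X+w+e_i)$. For every $z\in\N^k$,
\[
u_{\br(z)}(i)\le V(z+e_i)-V(z)\le u_{\br(z+e_i)}(i).
\]
Hence $0\le W_i^w-U_i^w\le\TV(\pi^i,\pi)$.

By \eqref{eq:mecke}, $\pi_a=0$ implies $\pi_a^i=0$. If $\pi_a>0$, the conditional mean of $X_i$ given $\br(X+w)=a$ is $\lambda_i\rho_{ia}$, where $\rho_{ia}=\pi^i_a/\pi_a$. For any real numbers $t_i$, the conditional Jensen inequality gives
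\[
\pi_a\exp\Big(\sum_it_i\lambda_i\rho_{ia}\Big)\le\E\exp\Big(\sum_it_iX_i\Big)=\exp\Big(\sum_i\lambda_i(e^{t_i}-1)\Big).
\]
Optimizing over the $t_i$ yields $\sum_i\lambda_i(\rho_{ia}\ln\rho_{ia}-\rho_{ia}+1)\le\ln(1/\pi_a)$. Multiplying by $\pi_a$ and summing over $a$, we obtain $\sum_i\lambda_i\mathrm{KL}(\pi^i\,\|\,\pi)\le\ln A$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
m\|W^w-U^w\|_\nu^2\le L/2.
\end{equation}

\emph{Step 3.} Combine \eqref{eq:bessel} with \eqref{eq:pinsker} at $w$ and at $0$. For $w\ne0$ we have $\|w\|_1\ge1$, so
\[
\|U^w-U^0\|_\nu\le\frac{\|w\|_1/2+\sqrt{2L}}{\sqrt m}\le2\|w\|_1\sqrt{L/m}.
\]
The final bound holds trivially for $w=0$. The counts for $p$ are distributed as $X+w$, where $w$ is an independent Poisson vector with mean $m(p-\nu)$. In particular $\E\|w\|_1=m\delta/2$, and the same holds for $q$. Averaging over $w$ shows that $g=U(p)-U(q)$ satisfies $\|g\|_\nu\le2\delta\sqrt{mL}$.

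Finally, $q-\nu$ has total mass $\delta/2$, and $\|g\|_\infty^2\le m\delta$ by \eqref{eq:sup}. Therefore $\|g\|_q^2\le4\delta^2mL+\delta^2m/2\le9\delta^2mL$.
\end{proof}

The lemma cannot be averaged directly over the label, because $P$ may depend on $Y$. We get around this by noting that $U(P)-U(Q)$ always lies in one fixed space of dimension at most $A$.

\begin{proposition}\label{prop:25}
Poisson counts give $\cD(k,A,\ep)\le5A^{1/5}(\ep L)^{2/5}$.
\end{proposition}

\begin{proof}
For $q\in\Delta_k$, let $h_1,\dots,h_J$ be an orthonormal basis in $L^2(q)$ of the span of $u_1,\dots,u_A$. For $y$ in the support of $q$, set $\kappa_q(y)=\sum_jh_j(y)^2$. Then $\E_{y\sim q}\kappa_q(y)=J\le A$. By Cauchy--Schwarz, every $g$ in the span satisfies $g(y)^2\le\kappa_q(y)\|g\|_q^2$.

Let $(P,Q,Y)$ be admissible, and put $G=U_Y(Q)-U_Y(P)$. Calibration implies that $Y$ lies in the support of $Q$ almost surely, and that $\E\,\kappa_Q(Y)\le A$. Since $|G|\le1$, Lemma \ref{lem:poisson} and H\"older's inequality give
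\[
\E|G|\le\E|G|^{2/3}\le\E\Big[\big(9mL\,\kappa_Q(Y)\big)^{1/3}\|P-Q\|_1^{2/3}\Big]\le(9mLA)^{1/3}\ep^{2/3}.
\]
By Lemma \ref{lem:counts}(iii), the decision loss is
\[
\E[V(Q)-\ip{U(Q)}{Q}]+\E G\le2\sqrt{L/m}+(9mLA)^{1/3}\ep^{2/3}.
\]
Take $m=L^{1/5}A^{-2/5}\ep^{-4/5}$. If this value is less than $1$, then the claimed bound exceeds $1$ and holds trivially.
\end{proof}

\subsection{Lower Bounds}
Our first lower bound needs only two actions. The task is a bet on a pair of rare labels, and the forecast errs only when one of those labels occurs. This makes the errors cheap in expectation.

\begin{proposition}\label{prop:two}
We have $\cD(k,2,\ep)\gtrsim\min\{\ep^{2/5},k^{1/4}\ep^{1/2}\}$.
\end{proposition}

\begin{proof}
Let $K$ guarantee decision loss at most $r>0$, and let $n=\min\{\lfloor k/2\rfloor,\lceil\ep^{-2/5}\rceil\}$. If $r>1/(4n)$ we are done. Otherwise put $\tau=4nr\le1$, and use \eqref{eq:cube} with $\eta=\min\{\ep/(8r),1/(4n)\}$.

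Fix $i\in[n]$. Draw $\theta_j$ uniformly from $\{\pm1\}$ for each $j\ne i$, set $\theta_i=0$, and let $Q=p_\theta$ and $Y\sim Q$. If $Y\in\{2i-1,2i\}$, then with probability $\tau$ we form $P$ by changing $\theta_i$ to the sign that favors the wrong member of this pair. In all other cases $P=Q$. Then $\E\|P-Q\|_1=2\eta\tau/n\le\ep$.

Take the task $u_1=e_{2i-1}$, $u_2=e_{2i}$. Best responding to $Q$ earns $1/(2n)$. Given that $Y$ is in the pair and $P=Q$, best responding to $R$ wins with probability $1/2$. Given that $P\neq Q$, the modified sign vector is uniform on $\{\pm1\}^n$, and the decision maker wins exactly when its $i$th sign is decoded wrongly. Hence
\[
r\ge\frac\tau n\Big(\frac12-\mathrm{err}_i\Big),\qquad\text{that is,}\qquad\mathrm{err}_i\ge\frac14.
\]
Corollary \ref{cor:cube} gives $r\gtrsim\eta\sqrt n$, so $r\gtrsim\min\{\ep^{1/2}n^{1/4},n^{-1/2}\}$. The choice of $n$ completes the proof.
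\end{proof}

The polynomial dependence on $A$ in Proposition \ref{prop:25} is also necessary. To show this, we use a task in which each action is a bet against one group of labels.

\begin{proposition}\label{prop:manyactions}
There is an absolute constant $C$ such that, for $k\ge C\ep^{-4/5}$,
\[
\cD(k,A,\ep)\gtrsim\min\big\{(A/L)^{1/5}\ep^{2/5},\ (\ep/L)^{1/3}\big\}.
\]
\end{proposition}

\begin{proof}
For integers $2\le B\le A$ and $j\ge1$, set
\[
\Lambda_B=\lceil64\ln(16B)\rceil,\qquad d=\Lambda_Bj,\qquad b=\Lambda_Bj^2,\qquad n=(Bb)^2.
\]
We first prove that
\begin{equation}\label{eq:claim}
\ep B^3\Lambda_B^2j^5\ge2\ \text{ and }\ k\ge2n\quad\Longrightarrow\quad\cD(k,A,\ep)\ge\frac{2^{-18}}{Bb}.
\end{equation}
Suppose to the contrary that $K$ guarantees decision loss at most $r=2^{-18}/\sqrt n$.

Choose a set $T_0$ of $n$ labels, disjoint subsets $G_1,\dots,G_B\subset T_0$ of size $b$, subsets $D_a\subseteq G_a$ of size $d$, and a set $F$ of $d$ labels outside $T_0$. Apply one uniformly random permutation of $[k]$ to this whole configuration. Let $T_a=(T_0\setminus D_a)\cup F$ for $a\in[B]$, and let $p_a$ be uniform on $T_a$ for $0\le a\le B$.

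For each configuration, take $Q=p_0$ and $Y\sim Q$. Let $P=p_a$ if $Y\in G_a$, and $P=Q$ if $Y$ is in no group. This triple is admissible, because
\[
\E\|P-Q\|_1=\frac{Bb}{n}\cdot\frac{2d}{n}=\frac{2}{B^3\Lambda_B^2j^5}\le\ep.
\]
On the task $u_a=1-\Ind_{G_a}$, $a\in[B]$, the decision loss is
\begin{equation}\label{eq:grouploss}
\frac bn\Big(\sum_{a=1}^BK(p_a)\{\br=a\}-1\Big).
\end{equation}

Fix $a$, draw $R\sim K(p_a)$, and put $x=nR$. By \eqref{eq:l2}, we have $\|R-p_a\|_2\le1/(64\sqrt n)$ except with probability $1/16$. Condition on $T_a$ and on such an $R$. Over $T_a$, the entries of $x$ then have mean $\mu\in[63/64,1]$, variance at most $64^{-2}$, and second moment at most $2$. Over the complement of $T_a$, they have mean at most $1/64$.

Under this conditioning, each of the sets $G_a\setminus D_a$ and $G_{a'}$ for $a'\ne a$ is a uniform subset of $T_a$ of its given size. Likewise, $D_a$ is a uniform subset of the complement. By Theorem 4 of \citet{Hoe63}, the expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement. Writing $x(S)=\sum_{i\in S}x_i$, we obtain
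\begin{align*}
\Prob\big(x(D_a)>d/4\big)&\le1/16,\\
\Prob\big(x(G_a\setminus D_a)>(b-d)\mu+d/4\big)&\le16b/(64d)^2\le1/16,\\
\Prob\big(x(G_{a'})<b\mu-d/4\big)&\le e^{-d^2/(64b)}\le1/(16B).
\end{align*}
These are Markov's inequality, Chebyshev's inequality, and the Chernoff bound based on $e^{-s}\le1-s+s^2/2$ for $s\ge0$. If none of these events occurs, then $x(G_a)<x(G_{a'})$ for all $a'\ne a$, because $\mu>3/4$. In that case $\br(R)=a$.

Each summand in \eqref{eq:grouploss} therefore has expectation at least $3/4$ over the permutation. So some configuration has decision loss at least
\[
\frac bn\Big(\frac{3B}4-1\Big)\ge\frac{Bb}{4n}=\frac1{4\sqrt n}>r,
\]
a contradiction. This proves \eqref{eq:claim}.

It remains to choose the parameters. If $\ep A^3\Lambda_A^2\le2$, take $B=A$ and $j=\lceil(2/(\ep A^3\Lambda_A^2))^{1/5}\rceil$. Then $Bb\lesssim(L/A)^{1/5}\ep^{-2/5}$. Otherwise take $j=1$ and the least $B\ge2$ with $\ep B^3\Lambda_B^2>2$. By minimality, or because $B=2$, we have $\ep B^3\Lambda_B^2\lesssim1$. Thus $Bb=B\Lambda_B\lesssim(L/\ep)^{1/3}$. Since $\Lambda_B\lesssim B$, both cases also give $Bb\lesssim\ep^{-2/5}$. Hence $k\ge2n$ when $C$ is large enough.
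\end{proof}

Theorem \ref{thm:cdl} and Propositions \ref{prop:25}--\ref{prop:manyactions} together give our second main result.

\begin{theorem}[Optimal Decision Loss]\label{thm:dl}
For every fixed $A\ge2$, with constants depending only on $A$,
\[
\cD(k,A,\ep)=\Theta\big(\min\{\ep^{2/5},\ k^{1/4}\ep^{1/2}\}\big).
\]
Moreover, for all $A\ge2$ and $k\ge C\ep^{-4/5}$,
\[
L^{-1/3}\ \lesssim\ \frac{\cD(k,A,\ep)}{\min\{A^{1/5}\ep^{2/5},\ \ep^{1/3}\}}\ \lesssim\ L^{2/5}.
\]
\end{theorem}

\textbf{Comparison to \citet{HWY25}.} At $k=2$, Theorems \ref{thm:cdl} and \ref{thm:dl} both recover the rate $\sqrt\ep$. The binary analysis bounds both criteria by a single total variation argument. For fixed $A$ and large $k$, no argument that bounds both can reach the exponent $2/5$, since it would contradict Theorem \ref{thm:cdl}.

\section{Certification from Samples}\label{sec:cert}
So far we have assumed that the forecast is close to calibrated. We now replace this assumption by a test.

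\begin{definition}[Certification]
A \emph{certification scheme} at level $\alpha$ consists of a post-processor and a possibly randomized test on $N$ independent copies of $(P,Y)$. The test must accept with probability at least $2/3$ if $(P,Y)$ is calibrated. It must reject with probability at least $2/3$ if $\CDL_A(R,Y)>\alpha$.
\end{definition}

\begin{theorem}[Sample Complexity of Certification]\label{thm:cert}
For every $\alpha\in(0,1)$ there is a certification scheme that uses $k^{O(L/\alpha^2)}$ samples and arithmetic operations. With probability at least $2/3$, it also accepts every forecast within distance $\alpha^3/(340L)$ of calibration. Conversely, if $\alpha\le10^{-6}$ and $k\ge(L/\alpha^2)^2$, then every certification scheme needs $k^{\Omega(L/\alpha^2)}$ samples.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Use rounding with $m=\lceil16L/\alpha^2\rceil\le17L/\alpha^2$, so that $\beta_m\le\alpha/2$. By Proposition \ref{prop:upper}, $\CDL_A(R,Y)>\alpha$ implies $\CE_m>\alpha/2$. The same proposition shows that distance at most $\alpha^3/(340L)$ implies $\CE_m\le\alpha/4$. It thus suffices to estimate $\CE_m$ to within $\alpha/8$, and to accept when the estimate is at most $3\alpha/8$.

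Draw counts $Z^{(t)}$ for each sample $(P^{(t)},Y^{(t)})$. Let
\[
\hat v_z=\frac1N\sum_{t=1}^N\Ind_{Z^{(t)}=z}\big(e_{Y^{(t)}}-P^{(t)}\big),\qquad\widehat{\CE}=\sum_z\|\hat v_z\|_1.
\]
At most $N$ terms of the last sum are nonzero. Since $\|e_Y-P\|_2^2\le2$ and $\|e_Y-P\|_1\le2$,
\[
\E\|\hat v_z-\E\hat v_z\|_1\le\min\Big\{\sqrt{2k\,\Prob(Z=z)/N},\ 4\,\Prob(Z=z)\Big\}.
\]
There are at most $(k+1)^{3m}$ vectors $z$ with $\|z\|_1\le3m$, and Lemma \ref{lem:counts}(ii) gives $\Prob(\|Z\|_1>3m)\le e^{-m}$. By \eqref{eq:ce} and Cauchy--Schwarz,
\[
\E\big|\widehat{\CE}-\CE_m\big|\le\sqrt{2k(k+1)^{3m}/N}+4e^{-m}.
\]
The second term is at most $\alpha/48$, and so is the first for a suitable $N=k^{O(m)}$. Markov's inequality gives the required accuracy with probability at least $2/3$.

\emph{Lower bound.} The test must accept every constant calibrated forecast, so the post-processor $K$ is $(A,\alpha)$-faithful. Let $n=\lfloor L/(48000\alpha)^2\rfloor\ge4L$. Reserve labels $1$ and $2$, and form $n$ disjoint blocks of $h=\lfloor(k-2)/n\rfloor\ge4\sqrt k$ other labels. For $w\in[h]^n$, let $p_w$ put mass $1/4$ on each reserved label and mass $1/(2n)$ on label $w_i$ of block $i$.

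A Hamming ball of radius $n/2$ in $[h]^n$ has at most $2^nh^{n/2}$ elements. Greedy selection therefore gives a code $\mathcal W\subset[h]^n$ with pairwise distances greater than $n/2$ and size
\[
M\ge(h/4)^{n/2}\ge k^{n/4}.
\]
Apply \eqref{eq:many} with $\eta=1/(4n)$ and with $n/4$ in place of $n$. Except with probability $12000\alpha\sqrt{n/L}\le1/4$, fewer than $n/4$ coordinates of $R\sim K(p_w)$ have error at least $1/(4n)$. In that event, taking the largest coordinate in each block and then the nearest codeword recovers $w\in\mathcal W$.

Let $W$ be uniform on $\mathcal W$, and let $P=p_W$ and $Y\sim P$. This forecast is calibrated. For $s\in\{1,2\}^{\mathcal W}$, define an alternative by replacing $Y$ with $s_W$ whenever $Y\in\{1,2\}$. Consider the task $u_1=e_1$, $u_2=e_2$ under this alternative. Decoding $W$ from $R$ and playing the corresponding entry of $s$ earns at least $3/8$. Best responding earns
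\[
\frac1{2M}\sum_{w\in\mathcal W}K(p_w)\{\br=s_w\}.
\]
For uniformly random $s$, this has mean $1/4$ and variance at most $1/(16M)$. By Chebyshev's inequality, all but a fraction $16/M$ of the alternatives have $\CDL_A(R,Y)\ge1/16>\alpha$.

Conditionally on the $N$ sampled codewords being distinct, samples from a random alternative have exactly the law of samples from the calibrated forecast. A repetition has probability at most $N^2/(2M)$. Comparing acceptance probabilities gives
\[
\frac23-\frac{N^2}{2M}\le\frac13+\frac{16}M,
\]
and hence $N\gtrsim\sqrt M\ge k^{n/8}$.
\end{proof}

\textbf{Comparison to \citet{GHR24}.} Their hardness results concern auditing a given forecast as it stands. Our test audits the forecast after noise has been added, so there is no conflict. The tolerance $\alpha^3/L$ is also optimal up to a constant when $\alpha$ is small and $k\ge L/\alpha^2$. Indeed, a scheme that accepts all forecasts within distance $\ep$ shows that $\cC(k,A,\ep)\le\alpha$, and Theorem \ref{thm:cdl} then forces $\ep\lesssim\alpha^3/L$.

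\section{Conclusion}
A nearly calibrated forecast can be made safe for all decision makers with few actions, however many classes it ranges over. The binary exponent $1/2$ becomes $1/3$ for calibration decision loss and $2/5$ for the loss against the nearby calibrated forecast. The first guarantee can also be certified with polynomially many samples in $k$.

For calibration decision loss, our bounds match in every parameter. For decision loss with a growing number of actions, they leave a gap of powers of $\log A$, and they do not determine the rate for every intermediate value of $k$. It also remains open whether a number of labeled examples that does not grow with $k$ can improve the exponent $2/5$.

\end{document}
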